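\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title[Stochastic stabilization with control constraints]{Almost sure stabilization of linear stochastic systems with control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Policy iteration for constrained stochastic control must be started from a stabilizing control, whose existence is usually assumed. We study this existence question for linear It\^o systems with state-multiplicative, possibly degenerate noise and a bounded control set containing a neighborhood of zero. If the unconstrained system is mean square stabilizable, then every initial state can be steered asymptotically to the origin with probability one if and only if the top Lyapunov exponent of the uncontrolled system is nonpositive. In that case every mean square stabilizing linear feedback extends, from a neighborhood of the origin, to a smooth time-periodic feedback which obeys the constraint and stabilizes globally. A continuous time-independent extension need not exist. The controllability criterion remains valid if some linear feedback makes the first moment decay exponentially, and no moment of lower order suffices.
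\end{abstract}
\maketitle

\section{Introduction}
Optimal stabilizing feedback laws are commonly computed by applying policy iteration to a Hamilton-Jacobi-Bellman equation. Kundu and Kunisch \cite{KK20} analyze this method under hard control constraints, for deterministic systems and for diffusions whose noise vanishes at the equilibrium. In the stochastic case they start from a constrained feedback which drives the state to the origin with probability one. Whether such a feedback exists has to be decided before any iteration can begin. The present paper treats this question for linear dynamics with a constant input matrix.

Without noise the answer is classical. Bounded controls steer every state of a stabilizable linear system to the origin exactly when no eigenvalue lies in the open right half plane \cite{SB80,S84}. Sontag and Sussmann \cite{SS90} showed that a smooth bounded feedback then exists. Explicit constructions are given in \cite{T92,SSY94,M96}.

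We next recall some results for systems with noise. Bounded controls under additive noise are considered in \cite{SWS04,RCMHL10}. For multiplicative noise without constraints, the mean square theory is presented in \cite{D04}, and initial gains for policy iteration are computed in \cite{ZJ25,CWC26}. Florchinger \cite{F94} obtains damping feedback laws when a Lyapunov function of the uncontrolled diffusion is given. Cetinkaya and Kishida \cite{CK21} give conditions under which constrained controls cannot keep the second moment bounded. We are not aware of a necessary and sufficient condition for almost sure stabilization by bounded controls.

We prove that, for mean square stabilizable systems, the eigenvalue condition has to be replaced by $\lambda\le0$, where $\lambda$ is the top Lyapunov exponent of the uncontrolled system. This condition allows every positive moment of the uncontrolled state to grow exponentially, so the quadratic low gain designs of the deterministic theory are not available. Two further differences appear. First, the feedback that we construct is periodic in time, and this cannot be avoided in general if its gain near the origin is prescribed. Second, almost sure stabilizability without constraints, together with $\lambda\le0$, is not enough. For the existence of stabilizing adapted controls, stabilizability of the first moment suffices, while that of a lower moment does not.

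Several ideas are taken from deterministic control. The recursion over a triangular form, with a damping term added to a conserved quantity, is the forwarding method \cite{SSY94,MP96,JSK96}. Scheduling a gain along nested ellipsoids goes back to \cite{M96}. Periodic feedback as a remedy for topological obstructions appears in \cite{C92}, and for joining a local to a global controller in \cite{PP99}. Our main additional step is to join two gains along one periodic noise path only. The support theorem and the recurrence of critical products of random matrices then give convergence for almost every path.

Section 2 contains the criterion and the construction of the feedback. Section 3 establishes the first moment threshold. Section 4 gives examples concerning time dependence and the quadratic cost, and is followed by concluding remarks.

\section{Feedback stabilization subject to control constraints}
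\subsection{The control system and its Lyapunov exponent}
We consider
\begin{equation}\label{sys}
dy=(Ay+Bu)\,dt+\sum_{j=1}^kC_jy\,dW_j,\qquad y(0)=x\in\R^d,
\end{equation}
where $A,C_j\in\R^{d\times d}$, $B\in\R^{d\times m}$, and $W$ is a standard Wiener process with its augmented natural filtration. Throughout, $U\subset\R^m$ is bounded and contains $0$ in its interior, and $\cU$ is the set of progressively measurable $U$-valued controls. The letters $c,c'$ denote positive constants which may change from line to line.

For a gain $K\in\R^{m\times d}$ let $\Phi_K(t)$ be the fundamental matrix of \eqref{sys} with $u=Ky$, and write $\Phi$ if $K=0$. For every $K$ and every control with locally bounded paths, It\^o's formula gives the pathwise identity
\begin{equation}\label{voc}
y(t)=\Phi_K(t)\Big(x+\int_0^t\Phi_K(s)^{-1}B\big(u(s)-Ky(s)\big)\,ds\Big).
\end{equation}
The top Lyapunov exponent of the uncontrolled system is the nonrandom almost sure limit
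\[
\lambda=\lim_{t\to\infty}\frac1t\log\|\Phi(t)\|.
\]
For $p>0$ we call $K$ \emph{$p$-stabilizing} if $\E\|\Phi_K(T)\|^p<1$ for some $T>0$. The multiplicative increments of $\Phi_K$ are independent, and $\E\sup_{t\le T}\|\Phi_K(t)\|^p<\infty$. Hence this is equivalent to exponential decay of the $p$-th moment, and it implies that for some $\beta>0$
\begin{equation}\label{xi}
\Xi:=\sup_{t\ge0}e^{\beta t}\|\Phi_K(t)\|\quad\text{satisfies}\quad \E\,\Xi^p<\infty.
\end{equation}

\begin{assumption}\label{ass}
System \eqref{sys} is mean square stabilizable without constraints, that is, a $2$-stabilizing gain exists.
\end{assumption}

\begin{definition}[Null controllability]
System \eqref{sys} is null controllable if for every $x\in\R^d$ there is $u\in\cU$ such that $y(t)\to0$ almost surely as $t\to\infty$.
\end{definition}

\begin{definition}[Stabilizing feedback]\label{def}
A feedback law with local gain $K$ is a bounded $C^\infty$ map $\kappa:\R\times\R^d\to\R^m$, periodic in $t$, such that $\kappa(t,x)=Kx$ for all $t$ and all $x$ in a fixed neighborhood of $0$. It is stabilizing if $K$ is $2$-stabilizing and the solutions of \eqref{sys} with $u=\kappa(t,y)$ and $y(s)=x$ satisfy
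\begin{itemize}
\item[(i)] $y(t)\to0$ almost surely, for every $(s,x)$,
\item[(ii)] $\sup_{s,x}\E\int_s^\infty|\kappa(t,y(t))|^2dt<\infty$.
\end{itemize}
\end{definition}

The closed loop has locally Lipschitz coefficients of linear growth, and thus a unique global strong solution. By \eqref{xi}, a stabilizing feedback also makes the origin stable in probability.

\begin{theorem}\label{main}
Under Assumption \ref{ass} the following statements are equivalent.
\begin{itemize}
\item[(a)] $\lambda\le0$.
\item[(b)] System \eqref{sys} is null controllable.
\item[(c)] For every $2$-stabilizing gain $K$ there is a stabilizing time-periodic feedback law with values in $U$ and local gain $K$.
\end{itemize}
\end{theorem}

In particular, $K$ may be the Riccati gain of the unconstrained problem with positive definite weights. The proof occupies the rest of this section. It uses four known results.

\medskip\noindent\emph{Mean square stability} \cite{D04}. Put
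\[
\cL_KP=(A+BK)^\top P+P(A+BK)+\sum_jC_j^\top PC_j .
\]
The gain $K$ is $2$-stabilizing if and only if $\cL_KP=-I$ for some $P>0$, and if and only if there is $X>0$ with
\begin{equation}\label{lmi}
(A+BK)X+X(A+BK)^\top+\sum_jC_jXC_j^\top<0 .
\end{equation}
For $u=Ky+v$ the drift of $y^\top Py$ is then at most $-\frac12|y|^2+c|v|^2$. The convergence theorem for nonnegative semimartingales \cite[Chapter 1]{M07} therefore gives
\begin{equation}\label{l2}
y(t)\to0\quad\text{almost surely on the event }\Big\{\int_0^\infty|u-Ky|^2dt<\infty\Big\}.
\end{equation}

\noindent\emph{Oseledets' theorem} \cite[Section 3.4]{A98}. Let $\Psi$ be the fundamental matrix of a linear It\^o equation with constant coefficients. Almost surely $(\Psi(t)^\top\Psi(t))^{1/2t}$ converges to a random matrix $S>0$. Moreover, for all $x\ne0$, $|\Psi(t)x|^{1/t}$ converges to the largest eigenvalue of $S$ in whose eigenspace $x$ has a nonzero component. The inverse transpose $\Psi^{-\top}$ also solves such an equation, and its limit matrix is $S^{-1}$.

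\medskip\noindent\emph{The support theorem} \cite{SV72}. Let $b$ be smooth and of linear growth. On a compact time interval, the support of the law of the solution to $dy=b(t,y)\,dt+\sum_jC_jy\,dW_j$ is the uniform closure of the solutions to
\begin{equation}\label{ode}
\dot y=b(t,y)-\frac12\sum_jC_j^2y+\sum_jw_j(t)C_jy
\end{equation}
with smooth $w$ and the same initial value. The case of unbounded coefficients reduces to the bounded one by stopping.

\medskip\noindent\emph{The central limit theorem for linear groups} \cite[Theorem 1.1]{BQ16}. Let $g_1,g_2,\dots$ be independent invertible real matrices with common law $\mu$ and top Lyapunov exponent $\lambda_1$, and let $\log\max(\|g_1\|,\|g_1^{-1}\|)$ be square integrable. Suppose that the semigroup generated by the support of $\mu$ has unbounded image in the projective linear group and preserves no finite union of proper nonzero subspaces. Then $(\log\|g_n\cdots g_1\|-n\lambda_1)/\sqrt n$ converges in law to a centered normal distribution with positive variance.

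\medskip
We begin with necessity, which needs no stabilizability assumption.

\begin{proposition}\label{nec}
If \eqref{sys} is null controllable, then $\lambda\le0$.
\end{proposition}
\begin{proof}
Suppose that $\lambda>0$. Let $\xi$ be a unit eigenvector of the Oseledets matrix of $\Phi$ for the eigenvalue $e^\lambda$. Then $|\Phi(t)^{-\top}\xi|^{1/t}\to e^{-\lambda}$, so that
\[
I:=\sup_{u\in U}|Bu|\int_0^\infty|\Phi(s)^{-\top}\xi|\,ds<\infty\quad\text{almost surely}.
\]
By \eqref{voc} with $K=0$, every $u\in\cU$ satisfies $|(\Phi(t)^{-\top}\xi)^\top y(t)-\xi^\top x|\le I$. If $y(t)\to0$, this implies $|\xi^\top x|\le I$. Taking for $x$ all integer multiples of the coordinate vectors, we obtain $\xi=0$, a contradiction.
\end{proof}

\subsection{Minimal invariant subspaces}
A subspace $Z\subset\R^d$ is \emph{invariant} if $A$ and all $C_j$ map it into itself. It is \emph{minimal} if it is nonzero and contains no other nonzero invariant subspace. Let $\pi$ be the orthogonal projection onto $Z^\perp$, regarded as a map into $Z^\perp$. Then $\eta=\pi y$ solves a \emph{quotient system} of the form \eqref{sys}, with $\bar A\pi=\pi A$, $\bar C_j\pi=\pi C_j$ and $\bar B=\pi B$. Its Lyapunov exponent is at most $\lambda$. It also inherits Assumption \ref{ass}, since \eqref{lmi} implies the corresponding inequality for $\bar X=\pi X\pi^\top$ and $\bar K=KX\pi^\top\bar X^{-1}$.

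\begin{lemma}\label{dich}
Let $\lambda\le0$, let $Z$ be a minimal invariant subspace, and put $\Theta(t)=\Phi(t)|_Z$. Then one of the following holds.
\begin{itemize}
\item[(I)] There is an inner product on $Z$ which is almost surely preserved by all $\Theta(t)$.
\item[(R)] $\liminf_{t\to\infty}\|\Theta(t)\|=0$ almost surely.
\end{itemize}
\end{lemma}
\begin{proof}
If the top exponent of $\Theta$ is negative, then (R) holds. We may therefore assume that it is zero. Let $\tau_0=0$, and let $\tau_1<\tau_2<\dots$ be the jump times of an independent Poisson process of rate one. The matrices $g_n=\Theta(\tau_n)\Theta(\tau_{n-1})^{-1}$ are independent, with a common law $\mu$ and top exponent zero. They satisfy the moment condition of the central limit theorem, because $\E\log^2\max(\|\Theta(t)\|,\|\Theta(t)^{-1}\|)\le c(1+t)^2$. By continuity of paths, almost surely $\Theta(t)$ lies in the support of $\mu$ for all $t$.

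Let $\Gamma$ be the semigroup generated by this support. Suppose that $\Gamma$ preserves a finite union of proper nonzero subspaces, none contained in another. Then $\Theta(t)$ permutes them, and by continuity it fixes each of them. Let $Z_1$ be one of these subspaces. For $x\in Z_1$ and $\xi\perp Z_1$ the process $\xi^\top\Theta(t)x$ vanishes identically, and so do its drift and diffusion coefficients. Thus $\xi^\top Ax=\xi^\top C_jx=0$ and $Z_1$ is invariant, contrary to minimality.

If $\Gamma$ is projectively unbounded, the central limit theorem yields
\[
\Pp\big(\log\|\Theta(\tau_n)\|\le-n^{1/4}\big)\to\tfrac12 .
\]
Hence the event in (R) has probability at least $\frac12$. This event does not change if $\Theta(t)$ is replaced by $\Theta(t)\Theta(s)^{-1}$ with $s$ fixed. By Kolmogorov's zero-one law its probability is one.

If $\Gamma$ is projectively bounded, the closure of $\{|\det g|^{-1/\dim Z}g:g\in\Gamma\}$ is a compact subsemigroup of $GL(Z)$. It is therefore a compact group, and it preserves an inner product. In the associated norm, Liouville's formula gives
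\[
|\Theta(t)z|=|\det\Theta(t)|^{1/\dim Z}|z|=e^{at+b^\top W(t)}|z|
\]
for some $a\in\R$ and $b\in\R^k$. Since the exponent is zero, $a=0$. We obtain (I) if $b=0$ and (R) if $b\ne0$.
\end{proof}

Suppose now that $\bar\kappa$ is a stabilizing feedback law for the quotient system, with local gain $\bar K$. We lift it to $\R^d$ by
\begin{equation}\label{lift}
\kappa_0(t,y)=\bar\kappa(t,\pi y),\qquad K_0=\bar K\pi,\qquad \Psi=\Phi_{K_0}.
\end{equation}
If $Z=\R^d$, we set $\kappa_0=0$ and $K_0=0$. Note that $\Psi|_Z=\Theta$ and $\pi\Psi=\bar\Psi\pi$, where $\bar\Psi$ is the fundamental matrix of the quotient system with gain $\bar K$.

\begin{lemma}\label{rec}
In case (R), $\liminf_{t\to\infty}\|\Psi(t)\|=0$ almost surely. Moreover, every solution with $u=\kappa_0(t,y)$ satisfies $\liminf_{t\to\infty}|y(t)|=0$ almost surely.
\end{lemma}
\begin{proof}
Let $F$ be the sum of the eigenspaces of the Oseledets matrix of $\Psi$ with eigenvalues less than one. We claim that $F+Z=\R^d$ almost surely. Otherwise some $\xi\ne0$ is orthogonal to both subspaces. From $\xi\perp F$ we get $\lim|\Psi(t)^{-\top}\xi|^{1/t}\le1$. From $\xi\perp Z$ we get $\xi=\pi^\top\xi'$ and
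\[
|\Psi(t)^{-\top}\xi|=|\bar\Psi(t)^{-\top}\xi'|\ge|\xi'|/\|\bar\Psi(t)\| .
\]
The right hand side grows exponentially by \eqref{xi}, which is a contradiction.

Decomposing the coordinate vectors according to $\R^d=F+Z$, we find a finite random constant $c(\omega)$ with $\|\Psi(t)\|\le c(\omega)\|\Theta(t)\|+o(1)$. This proves the first assertion. Under $\kappa_0$ we have $\pi y(t)\to0$, so that $u=K_0y$ from some random time on. By \eqref{voc}, $\Psi(t)^{-1}y(t)$ is eventually constant, and the second assertion follows.
\end{proof}

\subsection{Construction of the feedback law}
We shall verify Definition \ref{def} in the following way. Suppose that a stopping time $\tau\le\infty$, defined through successive hitting times, satisfies for all initial data $(s,x)$
\begin{equation}\label{round}
\begin{gathered}
\Pp(\tau=\infty)\ge p_0>0,\qquad \E\int_s^\tau|\kappa(t,y)|^2dt\le c,\\
y(t)\to0\quad\text{almost surely on }\{\tau=\infty\}.
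\end{gathered}
\end{equation}
Whenever $\tau$ is finite, start a new round at time $\tau$. By the strong Markov property the expected number of rounds is at most $1/p_0$. Hence (i) and (ii) of Definition \ref{def} hold.

The first construction turns recurrence into convergence and changes the local gain.

\begin{proposition}\label{join}
Let $\kappa_0$ be any feedback law which satisfies (ii) of Definition \ref{def}, and let $K_0$ be its local gain. Assume that $\liminf_{t\to\infty}\|\Phi_{K_0}(t)\|=0$ almost surely, and that every solution with $u=\kappa_0(t,y)$ satisfies $\liminf_{t\to\infty}|y(t)|=0$ almost surely. Then for every $2$-stabilizing gain $K_1$ and every $\rho>0$ there is a stabilizing feedback law $\kappa$ with local gain $K_1$ and $|\kappa-\kappa_0|\le\rho$.
\end{proposition}
\begin{proof}
\emph{Step 1: a common contracting noise path.} Let $T_0$ be a period of $\kappa_0$. Almost surely, the times at which $\Phi_{K_0}$ and $\Phi_{K_1}$ both have norm less than one form a nonempty open set. Hence at some fixed rational multiple of $T_0$ both norms are less than one with positive probability. By independence of the increments, the same holds at an integer multiple $T$ of $T_0$.

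We apply the support theorem to the pair $(\Phi_{K_0},\Phi_{K_1})$. It yields a smooth $w$ on $[0,T]$ such that the transition matrices $Y_i(t,s)$ of
\[
\dot y=(A_w(t)+BK_i)y,\qquad A_w(t)=A-\frac12\sum_jC_j^2+\sum_jw_j(t)C_j,
\]
satisfy $\|Y_i(T,0)\|<1$ for $i=0,1$. After a change which is small in $L^1$, the function $w$ vanishes near $0$ and $T$. We extend it periodically.

\emph{Step 2: a path of periodic gains.} The matrices
\[
X_i(t)=\int_{-\infty}^tY_i(t,s)Y_i(t,s)^\top ds,\qquad i=0,1,
\]
are smooth, $T$-periodic and positive definite. For $\theta\in[0,1]$ put
\[
X_\theta=(1-\theta)X_0+\theta X_1,\qquad K_\theta=\big((1-\theta)K_0X_0+\theta K_1X_1\big)X_\theta^{-1}.
\]
The equation
\[
\dot X_\theta=(A_w+BK_\theta)X_\theta+X_\theta(A_w+BK_\theta)^\top+I
\]
holds for $\theta=0,1$. It is affine in $(X_\theta,K_\theta X_\theta)$, and so it holds for all $\theta$. Consequently $\varphi(t,\theta,x)=\log\big(x^\top X_\theta(t)^{-1}x\big)$ satisfies, for $x\neq0$,
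\begin{equation}\label{decay}
\partial_t\varphi+\nabla_x\varphi^\top(A_w+BK_\theta)x=-\frac{|X_\theta^{-1}x|^2}{x^\top X_\theta^{-1}x}\le-c .
\end{equation}
There is also $L>0$ such that $|\partial_\theta\varphi|\le L$ and $|\varphi-2\log|x||\le L$.

\emph{Step 3: the feedback.} Given $N>0$, choose a smooth $\vartheta:\R\to[0,1]$ with $|\vartheta'|\le1/(2L)$, equal to $0$ on $[-N,\infty)$ and to $1$ near $-\infty$. For $x\ne0$ the equation
\[
h=\varphi(t,\vartheta(h),x)
\]
has a unique solution $h(t,x)$, because the right hand side is a contraction in $h$. This solution is smooth and $T$-periodic, and $|h-2\log|x||\le L$. We set $h(t,0)=-\infty$ and define
\[
\kappa(t,x)=\kappa_0(t,x)+\big(K_{\vartheta(h(t,x))}(t)-K_0\big)x,\qquad D=\{(t,x):h(t,x)\le-N\}.
\]
Outside $D$ we have $\kappa=\kappa_0$, and on $D$ we have $|x|^2\le e^{L-N}$. Take $N$ so large that $\kappa_0=K_0x$ near $D$ and $|\kappa-\kappa_0|\le\rho$. Then $\kappa$ is a feedback law, and there is $r>0$ such that $\kappa=K_1x$ and $(t,x)\in D$ whenever $|x|\le r$.

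Near $D$, along $\dot y=A_w(t)y+B\kappa(t,y)$, inequality \eqref{decay} gives $(1-\vartheta'\partial_\theta\varphi)\,\dot h\le-c$. The factor on the left lies in $[\frac12,\frac32]$. Hence every solution of this ordinary differential equation which starts in $D$ stays in $D$ and tends to zero.

\emph{Step 4: convergence.} By \eqref{xi} there is $\delta\in(0,r)$ such that a solution of the stochastic closed loop started in $\{|x|\le\delta\}$ remains in $\{|x|<r\}$ with probability at least $\frac12$. On this event it tends to zero. By Step 3 and the support theorem, for each $(s,x)\in D$ there is $T_1$ with
\[
\Pp\Big(\min_{s\le t\le s+T_1}|y(t)|<\delta\Big)>0 .
\]
This probability is lower semicontinuous in $(s,x)$, by continuous dependence on the initial data. Since $D$ is compact modulo the period, one value of $T_1$ gives a lower bound $p_1>0$ on all of $D$.

A round now consists of three parts. First wait until $(t,y(t))$ enters $D$. Until then $\kappa=\kappa_0$, so this happens almost surely and takes bounded expected control energy. Next wait until $|y|\le\delta$, but at most $T_1$ time units; if the time runs out, the round ends. Otherwise the round ends when $|y|=r$. In this last part $u=K_1y$, so the expected energy is again bounded. Thus \eqref{round} holds with $p_0=p_1/2$.
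\end{proof}

In case (I) the noise does not bring the state back, and the control must act at arbitrarily large distances.

\begin{proposition}\label{damp}
Let Assumption \ref{ass} hold, let $Z$ satisfy (I), and let $\kappa_0$ be given by \eqref{lift}. Then for every $\rho>0$ there is a stabilizing feedback law $\kappa$ with $|\kappa-\kappa_0|\le\rho$.
\end{proposition}
\begin{proof}
We choose the coordinates on $Z$ so that $\Theta(t)$ is orthogonal, and write $\eta=\pi y$. If $Z=\R^d$, all terms containing $\eta$ are absent.

\emph{Step 1: a conserved quadratic form.} Since $|\Psi(t)z|=|z|$ on $Z$, the quadratic form of $\cL_{K_0}I$ vanishes on $Z$. Therefore $|y^\top(\cL_{K_0}I)y|\le c|\eta||y|$. Along $y(t)=\Psi(t)x$ it follows that
\[
\Big|\frac d{dt}(\E|y|^2)^{1/2}\Big|\le c\,(\E|\eta|^2)^{1/2}\le ce^{-c't}|x| .
\]
Hence $x^\top Mx=\lim_{t\to\infty}\E|\Psi(t)x|^2$ defines a matrix $M\ge0$ with $z^\top Mz=|z|^2$ on $Z$. By the Markov property $\E\,\Psi(t)^\top M\Psi(t)=M$, and so $\cL_{K_0}M=0$.

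As $\bar K$ is $2$-stabilizing, there are a positive definite quadratic form $V(\eta)$ and a constant $c_0\ge1$ such that, for $u=K_0y+v$,
\begin{equation}\label{drift}
\operatorname{drift}V(\eta)\le-\tfrac12|\eta|^2+c_0|v|^2,\qquad \operatorname{drift}(y^\top My)=2y^\top MBv .
\end{equation}

\emph{Step 2: the gain $K^\varepsilon=K_0-\varepsilon B^\top M$ is $2$-stabilizing for every $\varepsilon>0$.} The form $G_0(y)=V(\eta)+c_0\varepsilon\,y^\top My$ is positive definite. For $v=-\varepsilon B^\top My$ we get from \eqref{drift}
\[
\E\,G_0(y(T))\le G_0(x)-q_T(x),\qquad q_T(x)=\E\int_0^T\Big(\tfrac12|\eta|^2+c_0|v|^2\Big)dt .
\]
If one of the quadratic forms $q_T$ is positive definite, the claim follows by iteration. Otherwise their kernels, which decrease with $T$, contain a common vector $x\ne0$. Then $x\in Z$ and $B^\top M\Psi(t)x=0$ for all $t$. Let $\tilde y$ be the solution starting at $x$ under a $2$-stabilizing gain. Since $\cL_{K_0}M=0$, It\^o's formula shows that $\E\big[(\Psi(t)x)^\top M\tilde y(t)\big]$ is constant. Thus
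\[
|x|^2\le\|M\|\,|x|\,\E|\tilde y(t)|\to0,
\]
a contradiction.

\emph{Step 3: the feedback.} Choose $b>0$ such that $\bar\kappa=\bar K\eta$ on $\{V\le4b\}$. Let $\chi(\eta)\in[0,1]$ be smooth, equal to $1$ on $\{V\le b\}$ and to $0$ on $\{V\ge2b\}$. Let $\gamma:[0,\infty)\to[0,1]$ be smooth and concave, with $\gamma'>0$ and $\gamma(s)=s$ near $0$. We set
\[
\kappa(t,y)=\kappa_0(t,y)+v(y),\qquad v(y)=-\varepsilon\,\chi(\eta)\,\gamma'(y^\top My)\,B^\top My .
\]
The local gain of $\kappa$ is $K^\varepsilon$. Concavity gives $\gamma'(s)\le\min(1,1/s)$, and hence $|v|\le c\varepsilon$. We take $\varepsilon$ so small that $|v|\le\rho$, that $c_0\varepsilon\le b/4$, and that the drift of $V$ is at most a negative constant on $\{b/4\le V\le4b\}$.

\emph{Step 4: convergence.} A round again has three parts. First wait until $V\le2b$. Until then $v=0$, so this happens almost surely and takes bounded expected energy. Next wait until $V\notin(b/4,4b)$. By optional stopping, this takes bounded expected time and ends in $\{V\le b/4\}$ with probability at least $\frac12$. If it ends at $V=4b$, the round is over. Otherwise the round lasts until $V=b$.

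During the third part $\chi=1$ and $u=K_0y+v$. By \eqref{drift} and the concavity of $\gamma$, the nonnegative function
\[
G(y)=V(\eta)+c_0\varepsilon\,\gamma(y^\top My)
\]
has drift at most $-\frac12|\eta|^2-c_0|v|^2$. Initially $G\le b/2$, however large $|y|$ is. Hence $V$ never reaches $b$ with probability at least $\frac12$. Moreover, the expected integral of $|\eta|^2+|v|^2$, and thus of $|u|^2$, over this part is bounded.

Finally, $y^\top My$ is a nonnegative local supermartingale during the third part, so its paths are bounded there. If this part lasts forever, $\gamma'(y^\top My)$ is therefore bounded away from zero along the path. It follows that $u-K^\varepsilon y=(1-1/\gamma')v$ is square integrable in time, and $y(t)\to0$ by \eqref{l2}. Thus \eqref{round} holds with $p_0=\frac14$.
\end{proof}

The two constructions are combined in Algorithm \ref{alg}.

\begin{algorithm}[!h]
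\caption{Recursive construction of a constrained stabilizing feedback}\label{alg}
\begin{algorithmic}
\STATE{{\bf Input}: A system with $\lambda\le0$, a $2$-stabilizing gain $K$, and a bound $\rho>0$.}
\STATE{{\bf Reduce}: Choose a minimal invariant subspace $Z$. If $Z\ne\R^d$, apply the algorithm to the quotient system with bound $\rho/3$. Define $\kappa_0$ by \eqref{lift}.}
\STATE{{\bf Damp}: In case (I), apply Proposition \ref{damp} with bound $\rho/3$.}
\STATE{{\bf Join}: Apply Proposition \ref{join} to the resulting law, with $K_1=K$ and bound $\rho/3$.}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (c) implies (b), and (b) implies (a) by Proposition \ref{nec}. Assume (a). We show by induction on $d$ that Algorithm \ref{alg} produces a stabilizing feedback law with local gain $K$ and $|\kappa|\le\rho$. The quotient system has smaller dimension and inherits both hypotheses, so $\kappa_0$ is defined. By Lemma \ref{dich}, (I) or (R) holds. In case (R), Lemma \ref{rec} shows that $\kappa_0$ satisfies the hypotheses of Proposition \ref{join}. In case (I), the law given by Proposition \ref{damp} satisfies them, because it is stabilizing. This completes the induction. Choosing $\rho$ so that $U$ contains the closed ball of radius $\rho$, we obtain (c).
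\end{proof}

\begin{remark}
Time enters only through the path $w$ in Proposition \ref{join}. If some linear combination of the $C_j$ is a Hurwitz matrix, a large constant $w$ can be used at every level, and the feedback is time-independent. If all $C_j$ vanish, $w=0$ can be used, and we recover the theorem of Sontag and Sussmann.
\end{remark}

\begin{remark}
The admissible controls of \cite{KK20} are also required to have finite cost $\E\int_0^\infty(\ell(y)+|u|^2)\,dt$. Every stabilizing feedback law has this property for a suitable $\ell$. Indeed, the compactness argument in Proposition \ref{join} gives $T_n,p_n>0$ such that a solution started in the shell $\{1/n\le|x|\le n\}$ leaves it for good within time $T_n$, with probability at least $p_n$. The expected time spent in this shell is then at most $T_n/p_n$, for all initial data. It suffices to take $\ell$ Lipschitz, positive away from $0$, and small enough on each shell. Test 2 below shows that $\ell(y)=|y|^2$ is not possible in general.
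\end{remark}

\section{Null controllability subject to a first moment condition}
In the deterministic case the usual notions of stabilizability coincide. With noise they depend on the order of the moment, and we now determine the order that is needed for null controllability.

\begin{theorem}\label{first}
\mbox{}
\begin{itemize}
\item[(a)] If a $1$-stabilizing gain exists, then \eqref{sys} is null controllable if and only if $\lambda\le0$.
\item[(b)] For every $p\in(0,1)$ there is a system \eqref{sys} with $\lambda=0$ and a $p$-stabilizing gain which is not null controllable for any bounded $U$.
\end{itemize}
\end{theorem}

\subsection{Sufficiency of the first moment}
\begin{proof}[Proof of Theorem \ref{first}(a)]
Necessity is Proposition \ref{nec}. Let $\lambda\le0$, and let $K$ be $1$-stabilizing. Let $N$ be the set of all $x$ with the following property: for every $\varepsilon>0$ there is a progressively measurable $\R^m$-valued control with locally bounded paths such that
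\[
y(t)\to0\ \text{ almost surely},\qquad \Pp\big(\sup_t|u(t)|>\varepsilon\big)<\varepsilon .
\]
By linearity $N$ is a subspace. A random vector in $N$ which is known at a finite stopping time has the same property from that time on. To see this, shift the controls for a basis of $N$ to the stopping time, and combine them with the coordinates of the vector as coefficients.

We claim that $N=\R^d$. Take a maximal chain of invariant subspaces, and let $E\subset E'$ be consecutive members. It suffices to show that $E\subset N$ implies $E'\subset N$. Let $x\in E'$. Lemma \ref{dich}, applied to the quotient by $E$, gives a constant $c_1$ such that almost surely $\operatorname{dist}(\Phi(t)x,E)\le c_1$ for arbitrarily large $t$. Put $\tau_0=0$, and let $\tau_i$ be the first such time in $[\tau_{i-1}+1,\infty)$.

We split $x$ into $n$ equal parts. The $i$-th part evolves without control until $\tau_i$, where we write
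\[
\tfrac1n\Phi(\tau_i)x=a_i+e_i,\qquad |a_i|\le c_1/n,\quad e_i\in E .
\]
From then on $a_i$ is driven by the gain $K$, and $e_i$ by a control as in the first paragraph. The sum of these trajectories solves \eqref{sys} with the sum of the controls, and it tends to zero almost surely.

Let $\Xi_i$ be the variable \eqref{xi} for the noise after time $\tau_i$. It has the same law as $\Xi$. At any time $t$, the controls belonging to $a_1,\dots,a_n$ have total size at most
\[
\frac{c_1\|K\|}{n}\sum_{i\le n,\ \tau_i\le t}\Xi_i\,e^{-\beta(t-\tau_i)}\le\frac cn\max_{i\le n}\Xi_i .
\]
Since $\Xi$ is integrable, $n\,\Pp(\Xi>\delta n)\to0$ for every $\delta>0$. Hence the bound tends to zero in probability. Once $n$ is fixed, the controls belonging to $e_1,\dots,e_n$ can be made arbitrarily small in probability as well. Thus $x\in N$, and the claim is proved.

For each integer $l$ we now fix controls for the coordinate vectors which are so small that, for every $|x|\le l$, their linear combination stays in $U$ with probability at least $\frac12$. We apply this combination, with $l=\lceil|x|\rceil$, until it first leaves $U$. If this happens, we restart from the current state. Almost surely there are only finitely many restarts, and $y(t)\to0$.
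\end{proof}

\subsection{Failure below the first moment}
\begin{proof}[Proof of Theorem \ref{first}(b)]
We identify $\R^4$ with the quaternions. Multiplication by a quaternion is then an orthogonal map times its modulus. For $y_1,y_2,y_3,u\in\R^4$ consider
\begin{equation}\label{cex}
\begin{aligned}
dy_1&=(u-y_1)\,dt,\\
dy_2&=ay_2\,dt+y_2\,dW_0+y_1\,dW',\\
dy_3&=y_1\,dt+\varepsilon y_2\,dW'',
\end{aligned}
\end{equation}
where $W_0,W',W''$ are independent standard Wiener processes in $\R$, $\R^4$ and $\R^4$. We choose $a$ and $q$ with $p<1-2a<q<1$. The process $\Gamma(t)=e^{(a-1/2)t+W_0(t)}$ satisfies $\E\,\Gamma(t)^\alpha=e^{\Lambda(\alpha)t}$, where $\Lambda(\alpha)=\alpha\big(a+\frac{\alpha-1}2\big)$. Thus $\Lambda(p)<0<\Lambda(q)$. We have
\begin{equation}\label{y2}
y_2(t)=\Gamma(t)\Big(y_2(0)+\int_0^t\Gamma^{-1}y_1\,dW'\Big).
\end{equation}

For $u=0$ the integral in \eqref{y2} converges. Hence $y_1$ and $y_2$ decay exponentially and $y_3$ converges, almost surely. Since there are also nonzero constant solutions, $\lambda=0$.

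Next take $u=-y_3$. If $\varepsilon=0$, the pair $(y_1,y_3)$ is deterministic and decays exponentially. Subadditivity of $|\cdot|^p$ then gives
\[
\E|y_2(n+1)|^p\le e^{\Lambda(p)}\E|y_2(n)|^p+ce^{-c'n}|x|^p ,
\]
so this gain is $p$-stabilizing. The condition $\E\|\Phi_K(T)\|^p<1$ persists for small $\varepsilon>0$, and we fix such an $\varepsilon$.

Now let $u\in\cU$ be arbitrary, and let $y_1(0)=0$, $y_2(0)\ne0$ and $y_3(0)\ne0$. Then $|y_1|\le\sup_{u\in U}|u|$ at all times. The bracket in \eqref{y2} is a time-changed Wiener process in $\R^4$, so $y_2$ never vanishes. After stopping, Girsanov's theorem turns $y_3$ into such a process too, so $y_3$ never vanishes either. Put
\[
S=|y_3|^q+\delta|y_2|^q,\qquad \theta=\frac{\delta|y_2|^q}S,\qquad r=\frac{|y_2|}{|y_3|},\qquad s=\frac{|y_1|}{|y_2|},
\]
where $\delta=\min\{\Lambda(q)/2,\ q\varepsilon^2/4\}$. By It\^o's formula the drift of $1/S$ equals $-H/S$, where
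\begin{align*}
H\ge{}&\theta\Big(\Lambda(q)+\tfrac{q(q+2)}2s^2\Big)-q^2\theta^2(1+s^2)\\
&+(1-\theta)\Big(\tfrac{q(q+2)}2\varepsilon^2r^2-qsr\Big)-q^2(1-\theta)^2\varepsilon^2r^2 .
\end{align*}
Using $\frac{q(q+2)}2-q^2\ge\frac q2$ and $\theta/(1-\theta)=\delta r^q$, we obtain
\[
\frac H{1-\theta}\ge\delta r^q\Big(\Lambda(q)-\theta+\frac q2s^2\Big)+\frac q2\varepsilon^2r^2-sr .
\]
If $\theta>\Lambda(q)/2$, then $\delta r^q>\Lambda(q)/2$. In that case $r\ge1$ and $\theta\delta r^q\le\frac q4\varepsilon^2r^2$. Hence, for every value of $\theta$,
\begin{equation}\label{H}
\frac H{1-\theta}\ge c_2\big(r^q(1+s^2)+r^2\big)-sr
\end{equation}
with a constant $c_2>0$.

Suppose that $S$ is large. If $r\ge1$, then $|y_2|$ is large, so that $s\le c_2$ and $sr\le c_2r^2$. If $r<1$, then $|y_3|$ is large and $sr=|y_1|/|y_3|$ is small, so that $sr\le c_2(sr)^q\le c_2r^q(1+s^2)$. By \eqref{H} there is thus $S_0>0$, independent of $u\in\cU$, such that $H\ge0$ whenever $S\ge S_0$. For $S(0)>S_0$ the process $1/S$, stopped when $S=S_0$, is a bounded supermartingale. Therefore
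\[
\Pp\big(y(t)\to0\big)\le\Pp\big(S\text{ reaches }S_0\big)\le S_0/S(0)<1 .\qedhere
\]
\end{proof}

\section{Examples}
\subsection*{Test 1: A planar system without a time-independent extension}
Consider
\begin{equation}\label{plane}
dy_1=(u-y_1)\,dt,\qquad dy_2=(u-y_1+y_2)\,dt+\sqrt2\,y_2\,dW,\qquad -1\le u\le1 .
\end{equation}
For $u=0$ we have $y_1=e^{-t}x_1$ and
\[
y_2(t)=e^{\sqrt2W(t)}\Big(x_2-x_1\int_0^te^{-s-\sqrt2W(s)}ds\Big),
\]
so that $\lambda=0$. To check Assumption \ref{ass}, let $X=\left(\begin{smallmatrix}10&3\\3&1\end{smallmatrix}\right)$ and $n=(1,-1)^\top$. Then $n$ spans the kernel of $B^\top$, and
\[
n^\top(AX+XA^\top+C_1XC_1^\top)n=-2 .
\]
Hence \eqref{lmi} holds with $K=-\nu B^\top X^{-1}$ for large $\nu$, and Theorem \ref{main} applies.

Let $K=(k_1,k_2)$ be any $2$-stabilizing gain. The mean of the solution decays, so $A+BK$ is a Hurwitz matrix and $\det(A+BK)=k_1-1>0$. Suppose that $\kappa(x)$ is bounded, continuous, and equal to $Kx$ near $0$. Then $\kappa(s,0)-s$ is positive for small $s>0$ and negative for large $s$, and thus it vanishes at some $s_*>0$. At the point $(s_*,0)$ both the drift and the noise in \eqref{plane} vanish, so the solution starting there is constant. Consequently Theorem \ref{main}(c) is false for time-independent feedback.

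\subsection*{Test 2: The quadratic cost}
Almost sure stabilization and finiteness of the quadratic cost are different requirements.

\begin{proposition}\label{cost}
Suppose that some linear combination $C$ of $C_1,\dots,C_k$ has no eigenvalue on the imaginary axis, and that the gain $K=0$ is not $2$-stabilizing. Then $\E\int_0^\infty|y|^2dt=\infty$ for every $u\in\cU$ and every $x$ outside a proper subspace.
\end{proposition}
\begin{proof}
The semigroup $P\mapsto\E\,\Phi(t)^\top P\Phi(t)$ preserves the positive semidefinite cone and does not decay. By the Perron-Frobenius theorem for cones \cite{D04}, there are $\Lambda\ge0$ and $P\ge0$, $P\ne0$, with $\E\,\Phi(t)^\top P\Phi(t)=e^{\Lambda t}P$. The kernel of $P$ is preserved by $\Phi(t)$, and hence it is invariant, as in the proof of Lemma \ref{dich}. Passing to the quotient, we may assume that $P=I$ and $x\ne0$.

We first show that for every $R$ and every $u\in\cU$
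\begin{equation}\label{unb}
\Pp(|y(t)|>R)>0\quad\text{for some }t\le1 .
\end{equation}
Choose $s\in\R$ with $|e^{sC}x|>R+1$. In \eqref{ode} take the constant $w$ on $[0,t]$ for which $\sum_jw_jC_j=sC/t$. For small $t$, the support theorem gives an event of positive probability on which $\Phi(t)$ is close to $e^{sC}$, while $\Phi$ and $\Phi^{-1}$ are bounded on $[0,t]$ independently of $t$. On this event $|y(t)-\Phi(t)x|\le ct$ by \eqref{voc}. This proves \eqref{unb}.

Next we show that
\begin{equation}\label{int}
\int_0^\infty e^{-\Lambda t}\,\E|\Phi(t)x|\,dt\le c|x| .
\end{equation}
For $\Lambda>0$ this follows from the Cauchy-Schwarz inequality. For $\Lambda=0$ the martingale $|\Phi(t)x|^2$ is not constant on $[0,1]$, by \eqref{unb} with $u=0$. Thus $\E|\Phi(1)x|<|x|$. By compactness of the unit sphere and iteration, $\E|\Phi(t)x|$ decays exponentially, and \eqref{int} follows.

It\^o's formula and \eqref{int} now give a constant $R$, independent of $x$ and $u$, such that
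\[
e^{-\Lambda t}\,\E\big[(\Phi(t)x)^\top y(t)\big]=|x|^2+\int_0^te^{-\Lambda s}\,\E\big[(\Phi(s)x)^\top Bu\big]ds\ge|x|^2-R|x| .
\]
By the Cauchy-Schwarz inequality, $\E|y(t)|^2\ge(|x|-R)^2$ for all $t$ if $|x|>R$. We apply this estimate conditionally on the event in \eqref{unb}, and obtain the claim.
\end{proof}

For instance, the scalar equation $dy=(ay+u)\,dt+\sigma y\,dW$ with $\sigma\ne0$ and $|u|\le1$ has a stabilizing feedback law if and only if $a\le\sigma^2/2$. Its quadratic cost can be made finite for some $x\ne0$ if and only if $a<-\sigma^2/2$.

\section*{Concluding remarks}
For mean square stabilizable linear It\^o systems, the sign of one Lyapunov exponent decides whether bounded controls achieve global almost sure stabilization, and smooth periodic feedback suffices. For adapted controls the same criterion holds under first moment stabilizability, and this order is sharp. Proposition \ref{cost} shows that the running cost must be chosen with care before policy iteration is applied to such systems. The convergence of that iteration is not addressed here. Two questions remain open. We do not know whether a time-independent feedback always exists when the local gain is left free and need not be $2$-stabilizing. We also do not know whether the controls of Theorem \ref{first}(a) can be realized by a smooth feedback.

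\begin{thebibliography}{99}
\bibitem{A98} L. Arnold, \emph{Random Dynamical Systems}, Springer, 1998.
\bibitem{BQ16} Y. Benoist and J.-F. Quint, Central limit theorem for linear groups, \emph{Ann. Probab.} 44 (2016), 1308--1340.
\bibitem{CWC26} X. Cao, B.-C. Wang and Y. Cao, Stabilizer design for policy iteration in stochastic linear quadratic control: a spectrum-assignment approach, arXiv:2608.05953.
\bibitem{CK21} A. Cetinkaya and M. Kishida, Instabilizability conditions for continuous-time stochastic systems under control input constraints, arXiv:2107.09882.
\bibitem{C92} J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, \emph{Math. Control Signals Systems} 5 (1992), 295--312.
\bibitem{D04} T. Damm, \emph{Rational Matrix Equations in Stochastic Control}, Springer, 2004.
\bibitem{F94} P. Florchinger, A stochastic version of Jurdjevic-Quinn theorem, \emph{Stochastic Anal. Appl.} 12 (1994), 473--480.
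\bibitem{JSK96} M. Jankovi\'c, R. Sepulchre and P. V. Kokotovi\'c, Constructive Lyapunov stabilization of nonlinear cascade systems, \emph{IEEE Trans. Automat. Control} 41 (1996), 1723--1735.
\bibitem{KK20} S. Kundu and K. Kunisch, Policy iteration for Hamilton-Jacobi-Bellman equations with control constraints, arXiv:2004.03558.
\bibitem{M07} X. Mao, \emph{Stochastic Differential Equations and Applications}, 2nd ed., Horwood, 2007.
\bibitem{MP96} F. Mazenc and L. Praly, Adding integrations, saturated controls, and stabilization for feedforward systems, \emph{IEEE Trans. Automat. Control} 41 (1996), 1559--1578.
\bibitem{M96} A. Megretski, $L_2$ BIBO output feedback stabilization with saturated control, \emph{Proc. 13th IFAC World Congress}, 1996.
\bibitem{PP99} C. Prieur and L. Praly, Uniting local and global controllers, \emph{Proc. 38th IEEE Conf. Decision and Control}, 1999.
\bibitem{RCMHL10} F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem and J. Lygeros, Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input, \emph{IEEE Trans. Automat. Control} 55 (2010), 2414--2418.
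\bibitem{SB80} W. E. Schmitendorf and B. R. Barmish, Null controllability of linear systems with constrained controls, \emph{SIAM J. Control Optim.} 18 (1980), 327--345.
\bibitem{S84} E. D. Sontag, An algebraic approach to bounded controllability of linear systems, \emph{Internat. J. Control} 39 (1984), 181--188.
\bibitem{SS90} E. D. Sontag and H. J. Sussmann, Nonlinear output feedback design for linear systems with saturating controls, \emph{Proc. 29th IEEE Conf. Decision and Control}, 1990.
\bibitem{SWS04} A. A. Stoorvogel, S. Weiland and A. Saberi, On stabilization of linear systems with stochastic disturbances and input saturation, \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.
\bibitem{SV72} D. W. Stroock and S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. III, 1972, 333--359.
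\bibitem{SSY94} H. J. Sussmann, E. D. Sontag and Y. Yang, A general result on the stabilization of linear systems using bounded controls, \emph{IEEE Trans. Automat. Control} 39 (1994), 2411--2425.
\bibitem{T92} A. R. Teel, Global stabilization and restricted tracking for multiple integrators with bounded controls, \emph{Systems Control Lett.} 18 (1992), 165--171.
\bibitem{ZJ25} X. Zhang and G. Jia, Computing stabilizing feedback gains for stochastic linear systems via policy iteration method, arXiv:2508.05214.
\end{thebibliography}
\end{document}
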